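# The Optimal Accuracy of Regression in Hybrid Situation Calculus with Lipschitz Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The regression theorem of the hybrid temporal situation calculus assumes that continuous fluents do not depend on one another cyclically. We determine how much of it survives under feedback. Our fluents obey Lipschitz semialgebraic differential equations, may be coupled through suprema over related objects, and have bounded initial values. Action effects are quantifier-free and do not test continuous quantities. For every signed, weighted dependency graph and every time horizon, we find the optimal worst-case error $\varepsilon_k$ of a regression with $k$ blocks of object quantifiers. It is an explicit series over the walks of the graph. Every error above $\varepsilon_k$ can be achieved effectively. No error below it can be guaranteed, even on finite models and with sentences of any size that use arbitrary real functions. Finally, we show that $\varepsilon_2$ is a threshold for all algorithms. Over the function-free theories with the given graph and $\exists^*\forall^*$ initial knowledge, projection is decidable with any tolerance above $\varepsilon_2$ and undecidable with any tolerance below it.

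## 1 Introduction

Batusov, De Giacomo, and Soutchanski (2018) extend the situation calculus (SC) of Reiter (2001) with fluents that vary continuously inside a situation. Their aim is to join relational states to the dynamics of hybrid systems. Their main reasoning tool is regression, which turns a query about a future time into an equivalent sentence about the initial situation. They prove it correct for *stratified* theories, in which the dependency graph of the continuous fluents is acyclic.

Feedback violates this hypothesis. For example, suppose that traffic on a lane slows down as traffic increases on the lanes to which it yields. One fluent then depends on itself at other objects, and the number of objects may be unknown. For a fixed finite system of equations, approximation is a well-established remedy: bounded questions can be decided with any positive tolerance (Gao, Avigad, and Clarke 2012). It is natural to ask whether the same holds for relational states.

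In this paper we answer this question for Lipschitz equations coupled through suprema, with bounded initial values and with quantifier-free action effects that do not test continuous quantities. We label the dependency graph with signs and Lipschitz constants, and call certain steps of a walk *reversals*. For a horizon $T$ and a damping rate $\lambda$, let

$$\varepsilon_k=e^{-\lambda T}\sum_{w\text{ has at least }k\text{ reversals}}L(w)\,\frac{T^{|w|}}{|w|!},$$

where $w$ ranges over the walks from the queried fluent and $L(w)$ is the product of the constants along $w$.

We show that, in the worst case over the theories with a given graph, $\varepsilon_k$ is exactly the infimum of the errors achievable with $k$ blocks of object quantifiers. This identifies what replaces stratification. If reversals cannot recur along a cycle, a fixed number of blocks gives every accuracy. Otherwise error $\varepsilon$ takes $(\rho+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ blocks, for an explicit constant $\rho>0$ of the graph.

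The same series limits every other reasoning method. For function-free theories with $\exists^*\forall^*$ initial knowledge, approximate projection passes from decidable to undecidable at tolerance $\varepsilon_2$. For the graph of the traffic example and $T=1$, this threshold is $1-2/e$.

Section 2 recalls the background. Section 3 defines our theories and the error series, and Section 4 gives an example. Section 5 proves the matching bounds for regression. Section 6 discusses earlier work, Section 7 proves the decidability threshold, and Section 8 concludes.

## 2 Background

### 2.1 Temporal Basic Action Theories

Situations are built from $S_0$ by $do(a,s)$. Each action has an occurrence time $time(a)$, and $start(do(a,s))=time(a)$. The reals have their standard interpretation. A basic action theory (BAT) $\mathcal D$ consists of foundational axioms, precondition axioms, successor state axioms (SSAs), unique name axioms $\mathcal D_{una}$ for actions, and a finite initial theory $\mathcal D_{S_0}$.

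A *temporal* BAT also has real-valued *temporal fluents* $g(\bar x,t,s)$. A state evolution axiom (SEA) describes $g$ within a situation. The value at $start(s)$ is held by an atemporal fluent $g_{init}(\bar x,s)$, which has an SSA. Write $g\succ h$ if $h$ occurs on the right-hand side of the SEA for $g$. The theory is stratified if $\succ$ is acyclic. In that case, Theorem 3 of Batusov et al. (2018) gives an operator $\mathcal R$ such that, for regressable $W$, we have $\mathcal D\models W$ iff $\mathcal D_{S_0}\cup\mathcal D_{una}\models\mathcal R[W]$.

### 2.2 Quantifier Alternation

An *initial formula* is a formula uniform in $S_0$ that mentions no temporal fluent. It may mention $g_{init}$. A *threshold atom* compares a term $g_{init}(\bar\theta,S_0)$ with a rational number.

An initial formula is in $\Sigma_k$ if, in negation normal form, the object quantifiers on each branch of its syntax tree form $k$ alternating, possibly empty blocks, the first of them existential. Quantifiers over other sorts are not counted. The class $\Sigma_k$ is closed under $\land$, $\lor$ and $\exists$, and contains the negations of $\Sigma_{k-1}$ formulas.

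We use two classical facts about first-order logic without function symbols (see Börger, Grädel, and Gurevich 1997). Satisfiability is decidable for $\exists^*\forall^*$ sentences with equality and constants, by the Bernays–Schönfinkel–Ramsey theorem. It is undecidable for $\forall\exists\forall$ sentences without equality (Kahr, Moore, and Wang 1962).

## 3 Hybrid Situation Calculus with Feedback

### 3.1 Differential State Evolution Axioms

A *dependency graph* $G$ is a finite directed multigraph on the temporal fluents. Each edge $e$ has a sign $\pi_e\in\{+1,-1\}$ and a rational weight $L_e>0$, and is either *direct* or *quantified*. The graph comes with a rational damping rate $\lambda\ge0$. We require that the total weight leaving each vertex be at least $\lambda$, and write $\Lambda$ for the largest such total.

Object terms are built from variables, constants and static functions on objects. A formula is *simple* if it is a Boolean combination of equalities, static predicates and relational fluents, all applied to object terms.

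A *differential SEA* for $g$ has finitely many simple contexts $\gamma(\bar x,s)$, which are exhaustive and mutually exclusive. In each context, each edge $e:g\to h$ supplies an *input*

$$u_e=\begin{cases}h(\bar\theta(\bar x),t,s)&\text{if $e$ is direct},\\ \sup\{h(\bar z,t,s):\chi(\bar x,\bar z,s)\}&\text{if $e$ is quantified},\end{cases}$$

where $\bar\theta$ is a tuple of object terms and the *guard* $\chi$ is simple. The law for that context is

$$\gamma(\bar x,s)\land t\ge start(s)\ \to\ \partial_t g(\bar x,t,s)=-\lambda\,g(\bar x,t,s)+F\big((u_e)_e\big),\tag{1}$$

with a one-sided derivative at $start(s)$. The *rate function* $F$ must satisfy three conditions:

- it is definable without parameters in the ordered field of reals, and $F(\bar 0)=0$;
- it is $L_e$-Lipschitz in each argument $u_e$;
- $\pi_eF$ is nondecreasing in $u_e$.

The terms, guards and rate function may vary with the context. The SEA also states that $g(\bar x,t,s)=g_{init}(\bar x,s)$ for $t\le start(s)$, and that $g$ is bounded, uniformly in $\bar x$, on bounded time intervals. All of this is first-order expressible over the standard reals.

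The sign condition only records information. A Lipschitz dependence that is not monotone is represented by two parallel edges, using $F(u)=(F(u)+Lu)-Lu$. A constant term is obtained by reading a fluent that stays equal to 1.

### 3.2 Differential Basic Action Theories

A *differential BAT with graph $G$* has relational fluents, temporal fluents and their $init$ counterparts, and satisfies the following conditions.

1. Each temporal fluent has a differential SEA as above.
2. The SSA for $g_{init}$ lists finitely many mutually exclusive *reset conditions*, each of which assigns a rational constant in $[-1,1]$. If none holds, $g_{init}(\bar x,do(a,s))=g(\bar x,time(a),s)$.
3. For each action function, the reset conditions and the right-hand sides of the SSAs for relational fluents are given, modulo $\mathcal D_{una}$, by simple formulas.
4. $\mathcal D_{S_0}$ consists of initial sentences and includes $start(S_0)=0$ and $-1\le g_{init}(\bar x,S_0)\le1$. Together with the foundational axioms, $\mathcal D_{una}$ and the relational SSAs, it entails that each guard has a solution $\bar z$ whenever its context holds.

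Preconditions may mention temporal fluents, and there may be infinitely many objects. Relative satisfiability holds without stratification.

**Theorem 1.** *Let $\mathcal D$ be a differential BAT. For every model of $\mathcal D_{una}\cup\mathcal D_{S_0}$ there is a model of $\mathcal D$ with the same objects, actions, static symbols and atemporal fluents at $S_0$. These data determine all fluents in all situations.*

*Proof.* Build the situations and interpret the relational fluents as in Pirri and Reiter (1999). By condition 3, no temporal fluent is needed for this.

Proceed by induction on situations, assuming that the $init$ values at $s$ are determined and bounded. The right-hand sides of (1) form a $2\Lambda$-Lipschitz vector field on the Banach space of bounded families $(g(\bar x))_{g,\bar x}$. By the Picard–Lindelöf theorem, it has a unique solution for $t\ge start(s)$, and this solution satisfies the SEAs.

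Conversely, any interpretation satisfying the SEAs has uniformly bounded derivatives on bounded intervals. It is therefore continuous in the supremum norm, solves the same integral equation, and equals that solution. Condition 2 now determines bounded $init$ values at each $do(a,s)$. Finally, interpret $Poss$ by the precondition axioms. ∎

### 3.3 The Error Series

A *state* is a triple $q=(g,p,j)$ consisting of a fluent, a *polarity* $p\in\{+1,-1\}$ and an integer *level* $j\ge0$. An edge $e:g\to h$ is a *reversal* at $q$ if it is quantified and $p\pi_e=-1$. Put

$$q\cdot e=\begin{cases}(h,+1,\max(j-1,0))&\text{if $e$ is a reversal at $q$},\\ (h,p\pi_e,j)&\text{otherwise.}\end{cases}$$

Intuitively, we want to certify that $p\,g$ is large and have $j$ quantifier blocks left. At a reversal we must certify that a supremum is small, which takes a quantifier of the opposite kind.

A walk $w$ from $g$ *exhausts* $q$ if following it from $q$ ends at level 0, that is, if it makes at least $j$ reversals. Let $|w|$ be its length and $L(w)$ the product of its weights. The empty walk has weight 1. Define

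$$V_q(t)=e^{-\lambda t}\sum_{w\text{ exhausts }q}L(w)\frac{t^{|w|}}{|w|!}.\tag{2}$$

The walks of length $\ell$ from a vertex have total weight at most $\Lambda^\ell$, so the series converges. Splitting off the first edge gives

$$V_q'=-\lambda V_q+\sum_{e\text{ leaving }g}L_eV_{q\cdot e},\qquad V_q(0)=\begin{cases}1&j=0,\\0&j>0.\end{cases}\tag{3}$$

Given a fluent $f$, a polarity $p$ and a rational horizon $T\ge0$, we write

$$\varepsilon_k=V_{(f,p,k)}(T).$$

## 4 An Example

Consider a road network with an unknown number of lanes. The action $switch(t)$ toggles a fluent $Peak(s)$, which selects one of two static priority tables:

$$Yields(x,z,s)\ :=\ \big(Peak(s)\land Y_1(x,z)\big)\lor\big(\neg Peak(s)\land Y_2(x,z)\big).$$

In each table, every lane yields to at least one lane, possibly a dummy. The utilization of a lane lies in $[0,1]$. It relaxes at unit rate towards one minus the largest utilization among the lanes to which it yields. After rescaling from $[0,1]$ to $[-1,1]$, the law is

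$$\partial_t f(x,t,s)=-f(x,t,s)-\sup\{f(z,t,s):Yields(x,z,s)\}.\tag{4}$$

The graph has one vertex, one negative quantified loop of weight 1, and $\lambda=1$. Starting from $p=+1$, every step is a reversal. Hence

$$\varepsilon_k=e^{-T}\sum_{\ell\ge k}\frac{T^\ell}{\ell!},$$

the probability that a Poisson variable of mean $T$ is at least $k$. For $T=1$ and $k=1,\dots,5$, the values are approximately $0.632$, $0.264$, $0.080$, $0.019$ and $0.004$.

Now change the sign of the supremum in (4), so that each lane follows its busiest neighbour. Starting from $p=+1$, no step is a reversal, and $\varepsilon_1=0$. The two laws have the same cyclic relation $\succ$, so stratification does not distinguish them.

## 5 Regression

A *query* has the form $Q\ge r$, where $r$ is rational and

$$Q=p\,f(\bar c,T,\sigma),\qquad \sigma=do([\alpha_1,\dots,\alpha_n],S_0).$$

Here $\bar c$ is a tuple of constants, and the actions are ground, with rational times $0\le time(\alpha_1)\le\dots\le time(\alpha_n)\le T$. An *$\varepsilon$-regression* of the query is an initial sentence $\varphi$ such that

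$$\mathcal D\models(Q>r+\varepsilon\to\varphi)\land(\varphi\to Q\ge r-\varepsilon).$$

An initial sentence equivalent to the query is a 0-regression. By Theorem 1, $\mathcal D\models\varphi$ iff $\mathcal D_{S_0}\cup\mathcal D_{una}\models\varphi$, so $\varphi$ is used just as an ordinary regression is.

### 5.1 Constructing a Regression

We simulate the dynamics with one copy of each fluent per state, and replace the copies at level 0 by zero.

Choose a rational $\Delta>0$ such that $\lambda\Delta\le1$ and such that $T$ and all action times are multiples of $\Delta$. Divide the narrative into stages $(\tau_i,\sigma_i)$, from $(0,S_0)$ at $i=0$ to $(T,\sigma)$ at $i=N$. Each step either advances time by $\Delta$ or performs the next action at its occurrence time.

For each state $q=(g,p,j)$ with $j\le k$, define $y_q^i(\bar x)$ in a model of $\mathcal D$. If $j=0$, then $y_q^i=0$. If $j\ge1$:

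- Initially, $y_q^0(\bar x)=\Delta\lfloor g_{init}(\bar x,S_0)/\Delta\rfloor$.
- At an action step, $y_q^{i+1}(\bar x)$ is the reset constant if the action resets $g(\bar x)$, and is $y_q^i(\bar x)$ otherwise.
- At a time step,
$$y_q^{i+1}(\bar x)=(1-\lambda\Delta)\,y_q^i(\bar x)+\Delta\,F\big((\hat u_e)_e\big).\tag{5}$$

In (5), $F$ belongs to the context that holds of $\bar x$ in $\sigma_i$, and $\hat u_e$ is the input $u_e$ of that context with $y^i_{q\cdot e}$ in place of $h$.

**Lemma 1.** *Let $M=e^{\Lambda T}$ and $K=M(1+4\Lambda^2MT)$. In every model of $\mathcal D$, for every $q=(g,p,j)$ with $j\le k$ and every $\bar x$,*
$$|y_q^N(\bar x)-g(\bar x,T,\sigma)|\le V_q(T)+K\Delta.$$

*Proof.* See the Appendix. ∎

**Lemma 2.** *Let $q=(g,p,j)$ with $1\le j\le k$. For every stage $i$ and real algebraic number $\vartheta$, one can compute a $\Sigma_j$ formula that defines $p\,y_q^i(\bar x)\ge\vartheta$ in all models of $\mathcal D$. It has only object quantifiers, simple atoms and threshold atoms.*

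*Proof.* The values at stage $i$, over all states and models, lie in a computable finite set $Z_i$ of real algebraic numbers. This holds at stage 0 because the initial values are bounded. Each step preserves it, since the rate functions are definable in the real field and the supremum of a nonempty subset of $Z_i$ is one of its elements.

By condition 3, Reiter's regression turns every context, guard and reset condition along $\sigma$ into a simple formula about $S_0$. We use these formulas without further mention.

We argue by induction on $i$. At stage 0 a threshold atom suffices. An action step is a case distinction on the reset conditions.

Consider a time step and fix a context. By (5), $p\,y_q^{i+1}$ is nondecreasing in $p\,y_q^i$ and in each $p\pi_e\hat u_e$. Hence $p\,y_q^{i+1}(\bar x)\ge\vartheta$ is equivalent to

$$\bigvee_{a,\bar b}\Big(p\,y_q^i(\bar x)\ge pa\ \land\ \bigwedge_e p\pi_e\hat u_e\ge p\pi_eb_e\Big),$$

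where $a$ and the $b_e$ range over the elements of $Z_i$ with $p\big((1-\lambda\Delta)a+\Delta F(\bar b)\big)\ge\vartheta$. The first conjunct is in $\Sigma_j$ by induction. For the others there are three cases.

- If $e$ is direct, $q\cdot e$ has polarity $p\pi_e$ and level $j$, so the induction hypothesis applies.
- If $e$ is quantified and $p\pi_e=+1$, the conjunct is $\exists\bar z\,(\chi\land y^i_{q\cdot e}(\bar z)\ge b_e)$, which is in $\Sigma_j$.
- If $e$ is a reversal, the conjunct is $\neg\exists\bar z\,(\chi\land y^i_{q\cdot e}(\bar z)>b_e)$. Since $Z_i$ is finite, the strict inequality can be replaced by a weak one with another threshold. For $j\ge2$ we obtain the negation of a $\Sigma_{j-1}$ formula. For $j=1$ we have $\hat u_e=0$, because the guard has a solution, so the conjunct is a truth constant.

A disjunction over the contexts completes the step. ∎

**Theorem 2.** *Given a differential BAT with graph $G$, a query, an integer $k\ge1$ and a rational $\varepsilon>\varepsilon_k$, one can compute an $\varepsilon$-regression in $\Sigma_k$. It has only object quantifiers, simple atoms and threshold atoms.*

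*Proof.* The reals $\varepsilon_k$ and $K$ are computable, so we can find an admissible $\Delta$ with $\varepsilon_k+K\Delta<\varepsilon$. Let $\varphi$ be the sentence that Lemma 2 gives for $p\,y^N_{(f,p,k)}(\bar c)\ge r$. By Lemma 1, the left-hand side is within $\varepsilon$ of $Q$. ∎

Notice that the error bound does not depend on the number of objects or on the number of actions in $\sigma$.

### 5.2 A Matching Lower Bound

One might hope to do better with longer sentences, with quantifiers over the reals, or with special functions such as the solutions of differential equations. None of these improves the worst case.

**Theorem 3.** *For every dependency graph $G$ there is a differential BAT $\mathcal D_G$ with graph $G$, fluents with one object argument, and linear rate functions, such that the following holds. For all $f$, $p$, $T$, $k\ge1$ and $0\le\varepsilon<\varepsilon_k$, the query $p\,f(c,T,S_0)\ge0$ has no $\varepsilon$-regression in $\Sigma_k$. This remains true if the sentence may use arbitrary fixed functions and relations on the reals and need only be correct in models with finitely many objects.*

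*Proof.* Each fluent has one context and the rate function $\sum_e\pi_eL_eu_e$. A direct edge $e:g\to h$ has input $h(next_e(x),t,s)$, where $next_e$ is a static function. A quantified edge has a static predicate $E_e(x,z)$ as its guard. The only action is $wait(t)$, which has no effects. The initial theory contains just the required axioms, including $\forall x\exists z\,E_e(x,z)$.

Suppose $\varphi\in\Sigma_k$ is an $\varepsilon$-regression, and let $m$ be the number of object quantifiers in it. We construct two finite models that give the query opposite values, such that $\varphi$ transfers from the first to the second.

*Trees as models.* We use finite trees in which each node has a *type*, which is a fluent, and a *value* in $\{-1,0,1\}$. A node of type $g$ may have $e$-children of type $h$ for the edges $e:g\to h$, with at most one if $e$ is direct.

The objects of the associated model are the nodes and one extra object $o$. The constant $c$ denotes the root. Both $next_e$ and $E_e$ lead from an object to its $e$-children, or to $o$ if it has none. We set $g_{init}(x,S_0)$ to the value of $x$ if $x$ has type $g$, and to 0 otherwise. All fluents stay 0 at $o$. The action sort is the same in all these models, and Theorem 1 supplies the rest.

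For a state $q=(g,p,j)$ and $n\ge0$, define trees $A_q^n$ and $B_q^n$. Both roots have type $g$. Their values are $p$ and $-p$, respectively, if $j=0$, and both are 0 otherwise. If $n=0$, there are no children. If $n>0$, consider each edge $e$ leaving $g$, and put $A'=A^{n-1}_{q\cdot e}$ and $B'=B^{n-1}_{q\cdot e}$. The subtrees attached along $e$ are as follows.

| | in $A_q^n$ | in $B_q^n$ |
|---|---|---|
| $e$ is not a reversal at $q$ | one copy of $A'$ | one copy of $B'$ |
| $e$ is a reversal at $q$ | $m+1$ copies of $B'$ | $m$ copies of $B'$ and one of $A'$ |

*Their dynamics.* Let $V_q^n$ be the series (2) restricted to walks of length at most $n$. We claim that, in $S_0$ at time $t\ge0$, the fluent $g$ equals $pV_q^n(t)$ at the root of $A_q^n$ and $-pV_q^n(t)$ at the root of $B_q^n$.

For $n=0$ all inputs vanish, and the claim is immediate. For $n>0$, write $V_e=V^{n-1}_{q\cdot e}\ge0$ and apply the induction hypothesis. If $e$ is not a reversal, its inputs in the two trees are $p\pi_eV_e$ and $-p\pi_eV_e$. If $e$ is a reversal, then $q\cdot e$ has polarity $+1$, so the inputs are $-V_e$ and $\max(-V_e,V_e)=V_e$. These are again $p\pi_eV_e$ and $-p\pi_eV_e$.

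Thus $e$ contributes $pL_eV_e$ to the rate in the first tree and $-pL_eV_e$ in the second. As in (3), we have $(V_q^n)'=-\lambda V_q^n+\sum_eL_eV_e$, and the initial values agree. The claim follows.

*A game.* Call a set of nodes *closed* if it contains the root and is closed under taking parents and children along direct edges. In the *$j$-phase game* on a pair of trees $(A,B)$, Spoiler chooses at most $m$ nodes in total. He plays in $A$ during odd phases and in $B$ during even phases. He announces the end of each phase, and phases may be empty. Duplicator answers each choice in the other tree. She wins if the chosen pairs extend to an isomorphism between closed sets that preserves edge labels and values.

We claim that she wins the $j$-phase game on $(A_q^n,B_q^n)$ whenever $q$ has level $j\ge1$. We use induction on $n$. The roots both have value 0 and answer each other, which settles $n=0$. For $n>0$, she plays separately below each edge $e$.

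- If $e$ is not a reversal, $q\cdot e$ has level $j$, and she uses her strategy on $(A',B')$.
- If $e$ is a reversal, Spoiler enters at most $m$ copies of $B'$ during phase 1. She pairs each with a fresh copy of $B'$ in the other tree, and copies his moves within each pair.

In the second case, if $j\ge2$, she completes the pairing at the end of phase 1. She pairs an untouched copy of $B'$ in $A_q^n$ with the copy of $A'$ in $B_q^n$, and pairs the remaining copies of $B'$ bijectively. On identical pairs she continues to copy moves. On the exceptional pair, Spoiler has $j-1$ phases left and begins in $A'$. Since $q\cdot e$ has level $j-1$, she wins there by induction.

The resulting isomorphisms, together with the pair of roots, form the required isomorphism.

*Transfer of $\varphi$.* Nodes matched by such an isomorphism have the same type and depth. So one has an $e$-child iff the other does. Adding $o\mapsto o$ therefore gives an isomorphism of substructures that preserves all $init$ values. It preserves every atomic initial formula, whatever real functions occur in it, provided that the variables of the other sorts have equal values on both sides.

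Now argue by induction on the subformulas of $\varphi$ in negation normal form. An existential object quantifier is a move of Spoiler in the first model, and a universal one is a move in the second. The object $o$ is answered by $o$. At a quantifier of another sort, use the same value in both models. Each branch uses at most $m$ moves and $k$ phases. Hence, for $q=(f,p,k)$ and every $n$, if $\varphi$ holds in $A_q^n$, then it holds in $B_q^n$.

Finally, choose $n$ with $V_q^n(T)>\varepsilon$. In $A_q^n$ we have $Q>\varepsilon$, so $\varphi$ is true. In $B_q^n$ we have $Q<-\varepsilon$, so $\varphi$ is false. This is a contradiction. ∎

The two theorems tell us which cycles are costly. Forgetting levels turns the transitions $q\mapsto q\cdot e$ into a finite graph on the pairs $(g,p)$. Let $\rho$ be the largest fraction of reversals on a cycle of this graph that is reachable from $(f,p)$. Put $\rho=0$ if there is no such cycle.

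**Corollary 1.** *Fix $G$ with $d$ vertices, and fix $f$, $p$ and $T>0$. For $\varepsilon>0$, let $k(\varepsilon)$ be the least $k\ge1$ such that, in every differential BAT with graph $G$, all queries with these parameters have $\varepsilon$-regressions in $\Sigma_k$. If $\rho=0$, then $k(\varepsilon)\le d+1$. If $\rho>0$, then as $\varepsilon\to0$,*
$$k(\varepsilon)=(\rho+o(1))\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$

*Proof.* By Theorems 2 and 3, $k(\varepsilon)$ lies between the least $k\ge1$ with $\varepsilon_k\le\varepsilon$ and the least $k\ge1$ with $\varepsilon_k<\varepsilon$.

Every reversal ends in one of the $d$ pairs $(h,+1)$. If $\rho=0$, no two reversals of a walk end in the same pair. Hence $\varepsilon_{d+1}=0$.

Suppose $\rho>0$, and let $\ell$ be the length of a shortest walk with at least $k$ reversals. A walk decomposes into cycles and a path of length less than $2d$, so $k\le\rho\ell+2d$. Repeating an optimal cycle gives $\ell\le k/\rho+O(1)$. If $L_{\min}$ is the least weight, then

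$$e^{-\lambda T}\frac{(L_{\min}T)^\ell}{\ell!}\le\varepsilon_k\le e^{\Lambda T}\frac{(\Lambda T)^\ell}{\ell!}.$$

Thus $\ln(1/\varepsilon_k)=(k/\rho)\ln k+O(k)$. Inverting this estimate gives the result. ∎

When $\rho>0$ and $T>0$, every $\varepsilon_k$ is positive, so the query of Theorem 3 has no exact regression. This also explains why condition 3 excludes tests on continuous values. An action that resets a fluent to $\pm1$ according to the truth of that query would turn any regression with error below 1 into an exact one.

**Example (continued).** For the graph of law (4), the SEA of $\mathcal D_G$ is (4) itself with a static priority table. Both bounds therefore apply to this particular law. For $T=1$ and error $0.01$, there is a regression in $\Sigma_5$, and in general there is none in $\Sigma_4$. For the law with the opposite sign, existential sentences regress $f\ge r$ with any positive error, at every horizon.

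## 6 Comparison with Previous Approaches

The closest work is the regression theorem of Batusov et al. (2018). It is exact and permits general SSAs, but requires stratification. Batusov and Soutchanski (2019) put differential equations into SEAs in integral form, to give a semantics for PDDL+ over finitely many named objects. Neither paper bounds the accuracy of regression under feedback. Hofmann, Schupp, and Lakemeyer (2026) prove that reachability is undecidable in timed SC over a finite domain. Their reduction uses action sequences of unbounded length, whereas our lower bounds use a fixed horizon and no actions.

Gao et al. (2012) show that bounded sentences over the reals with computable functions, including solutions of Lipschitz equations, are decidable up to any positive perturbation. Our notion of tolerance is modelled on theirs. Platzer and Qian (2025) go further: they provably approximate bounded formulas with differentially defined functions by formulas of real arithmetic. Both results concern finitely many real variables. Quantified differential dynamic logic (Platzer 2012) does admit unboundedly many objects, and exact verification in it is undecidable. That leaves open which tolerances can be met. The next section answers this for effectively propositional differential BATs.

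Our proofs borrow several ideas. The trees in Theorem 3 adapt the game trees used to prove that the alternation hierarchy is strict on finite structures (Chandra and Harel 1982) and to separate stratified programs from fixpoint logic (Kolaitis 1991). Bounding influence by a sum over walks is familiar from propagation estimates in physics (Lieb and Robinson 1972). Duplicating variables by sign is a standard device for embedding a system into a monotone one (Gouzé and Hadeler 1994). Lemma 2 is in the spirit of translations of monotone graph neural networks into rules (Tena Cucala et al. 2023). To our knowledge, the exact error series, its optimality for every graph, and its role as a decidability threshold are new.

## 7 Deciding Projection

Theorem 3 concerns regression only. We now consider arbitrary algorithms.

Call a differential BAT *effectively propositional* if it has no object-valued functions other than constants and if, apart from the axioms for $time$ and $start$, its initial theory consists of $\exists^*\forall^*$ sentences over objects with simple and threshold atoms. Such a theory need not bound the number of objects.

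Fix $G$, $f$, $p$, $T$ and a rational $\varepsilon\ge0$. An instance of *$\varepsilon$-projection* consists of an effectively propositional differential BAT $\mathcal D$ with graph $G$ and a query $Q\ge r$ with these parameters. An algorithm must halt on each instance. It must answer *yes* if some model of $\mathcal D$ has $Q>r+\varepsilon$, and *no* if $\mathcal D\models Q<r-\varepsilon$. Otherwise either answer is allowed.

**Theorem 4.** *The $\varepsilon$-projection problem is decidable if $\varepsilon>\varepsilon_2$. It is undecidable if $\varepsilon<\varepsilon_2$, even for $\sigma=S_0$, universal initial theories, and one fixed set of SEAs with linear rate functions and fluents with two object arguments.*

*Proof.* Let $\varepsilon>\varepsilon_2$, and compute the $\Sigma_2$ sentence $\varphi$ of Theorem 2. The thresholds in $\varphi$ and $\mathcal D_{S_0}$ divide $[-1,1]$ into finitely many points and open intervals. For each $g_{init}$, introduce one predicate per cell, with universal axioms stating that each tuple lies in exactly one cell.

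The axioms for actions, $time$ and $start$ place no constraint on objects. So the satisfiability of $\mathcal D_{una}\cup\mathcal D_{S_0}\cup\{\varphi\}$ reduces to that of a function-free $\exists^*\forall^*$ sentence, which is decidable. Answer *yes* iff it is satisfiable. A model with $Q>r+\varepsilon$ satisfies $\varphi$, so it forces the answer *yes*. Conversely, if the answer is *yes*, Theorem 1 gives a model of $\mathcal D$ and $\varphi$, in which $Q\ge r-\varepsilon$.

For undecidability, give each fluent two object arguments $x,v$. Introduce a static predicate $Link$ and six constants $[p',j]$, for $p'=\pm1$ and $j\in\{0,1,2\}$. The initial theory states that these constants are distinct, that $g_{init}(x,[p',0],S_0)=p'$, and that all other initial values are 0.

The SEA for $g$ has one context for each condition $v=[p',j]$, with rate function $\sum_e\pi_eL_eu_e$. The remaining context has rate function 0 and trivial guards. In the context $v=[p',j]$, put $q=(g,p',j)$. Suppressing $t$ and $s$, the input of $e:g\to h$ is as follows.

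- **(a)** If $j=0$ or $e$ is not a reversal at $q$, it is $h(x,[p'\pi_e,j])$. For a quantified edge, use a guard that has this pair as its only solution.
- **(b)** If $j=1$ and $e$ is a reversal, it is the supremum of $h(x',v')$ over the pairs with $v'=[-1,0]\lor(v'=[+1,0]\land Link(x,x'))$.
- **(c)** If $j=2$ and $e$ is a reversal, it is the supremum of $h(x',[+1,1])$ over all $x'$.

Every guard has a solution. In any model, define

$$b_0(x)=1,\qquad b_1(x)=\begin{cases}-1&\text{if }\exists x'\,Link(x,x'),\\+1&\text{otherwise,}\end{cases}\qquad b_2(x)=-\max_{x'}b_1(x').$$

We claim that, for $t\ge0$,

$$g(x,[p',j],t,S_0)=p'\,b_j(x)\,V_{(g,p',j)}(t).\tag{6}$$

The initial values are correct. Substituting (6) into the inputs gives $p'\pi_e\,b_j(x)V_{q\cdot e}$ in each case. For (a) this is immediate, since the series at level 0 does not depend on the polarity. For (b) the supremum is $-b_1(x)V_{q\cdot e}$, and for (c) it is $-b_2(x)V_{q\cdot e}$; in both cases $p'\pi_e=-1$. By (3), the functions in (6) solve the equations. Theorem 1 then proves the claim.

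It follows that $Q=p\,f(c,[p,2],T,S_0)$ equals $+\varepsilon_2$ if $\forall x\exists x'\,Link(x,x')$ holds, and $-\varepsilon_2$ otherwise.

Now take a function-free, equality-free sentence $\Psi=\forall x\exists y\forall z\,\psi$ in fresh predicates. Add to the initial theory the universal axiom

$$\forall x\forall y\forall z\,(Link(x,y)\to\psi).$$

If $\Psi$ is satisfiable, it has an infinite model, since it has no equality. Interpreting $Link$ as the graph of a Skolem function gives a model with $Q=\varepsilon_2$. If $\Psi$ is unsatisfiable, every model has an object with no $Link$-successor, so $\mathcal D\models Q=-\varepsilon_2$. An algorithm for $\varepsilon<\varepsilon_2$, applied with $r=0$, would therefore decide the satisfiability of $\Psi$. ∎

**Example (continued).** For the graph of the traffic law and $p=+1$, the threshold is $1-e^{-T}(1+T)$. At $T=1$, one algorithm handles all effectively propositional theories with this graph at tolerance $0.27$, and no algorithm does so at tolerance $0.26$. The second statement concerns the whole class, since its proof uses a different law from (4).

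## 8 Conclusion

For differential BATs, regression extends beyond stratified theories in an approximate form, and the dependency graph determines its optimal worst-case accuracy. A fixed number of quantifier blocks gives every accuracy precisely when no reachable cycle contains a reversal. For effectively propositional theories, the same series locates the boundary of decidability.

Some questions remain. We have not settled the boundary cases $\varepsilon=\varepsilon_k$. Our bounds are exact over all theories with a given graph, and an individual theory may admit a better regression. We have minimized quantifier alternation and made no attempt to minimize size, so the sentences of Theorem 2 can be very large. It would also be interesting to find the corresponding series for fluents coupled through sums or averages over unboundedly many objects.

## Appendix: Proof of Lemma 1

### Preliminaries

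Fix a model of $\mathcal D$, and write $\|\cdot\|$ for the supremum norm over object tuples. Let $U_g=V_{(g,p,0)}$, which does not depend on $p$. The walks of length $\ell$ from $g$ have total weight between $\lambda^\ell$ and $\Lambda^\ell$. Hence, on $[0,T]$,

$$U_g\ge1\qquad\text{and}\qquad0\le V_q\le M.$$

Replacing $h$ by $h'$ changes a direct or quantified input by at most $\|h-h'\|$. Moreover, $|F(\bar u)-F(\bar u')|\le\sum_eL_e|u_e-u'_e|$ and $F(\bar0)=0$.

### Derivation

**I.** *For every prefix $\sigma'$ of $\sigma$ and all $t\in[start(\sigma'),T]$, we have $\|g(\cdot,t,\sigma')\|\le U_g(t)$.*

Use induction on $\sigma'$, and put $t_0=start(\sigma')$. The bound holds at $t_0$, since each value either is inherited from the preceding situation or lies in $[-1,1]$. By (1),

$$\|g(\cdot,t,\sigma')\|\le e^{-\lambda(t-t_0)}U_g(t_0)+\int_{t_0}^te^{-\lambda(t-\tau)}\sum_{e:g\to h}L_e\|h(\cdot,\tau,\sigma')\|\,d\tau.$$

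By (3), the functions $U_g$ satisfy the corresponding equality. Let $\xi(t)$ be the maximum of 0 and the differences $\|g(\cdot,t,\sigma')\|-U_g(t)$ over all $g$. Then $\xi(t)\le\Lambda\int_{t_0}^t\xi(\tau)\,d\tau$, so $\xi=0$ by Grönwall's inequality.

**II.** *One Euler step of length $\Delta$, started from the exact values, has error at most $C\Delta^2$, where $C=2\Lambda^2M$. This holds both for (1) and for (3).*

By I and $\lambda\le\Lambda$, the right-hand side of (1) is at most $2\Lambda M$ in absolute value. So within a situation, each fluent and each input is $2\Lambda M$-Lipschitz in time up to $T$. The right-hand side of (1) is therefore $4\Lambda^2M$-Lipschitz in time. Integrating over one step gives the bound. The argument for (3) is the same.

**III.** Let $d_q^i=\|y_q^i-g(\cdot,\tau_i,\sigma_i)\|$. Put $\eta_0=\Delta$. At an action step put $\eta_{i+1}=\eta_i$, and at a time step put $\eta_{i+1}=(1+\Lambda\Delta)\eta_i+2C\Delta^2$. *Then $d_q^i\le V_q(\tau_i)+\eta_i$ for all $i$ and all $q$ of level at most $k$.*

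At level 0 this follows from I. For positive levels, use induction on $i$. At stage 0 the only error is the rounding, which is at most $\Delta$. At an action step, the exact and the simulated value either both persist or are both reset to the same constant, so the error does not grow. At a time step, (5) and II give

$$\begin{aligned}d_q^{i+1}&\le(1-\lambda\Delta)\,d_q^i+\Delta\sum_eL_e\,d^i_{q\cdot e}+C\Delta^2\\&\le(1-\lambda\Delta)V_q(\tau_i)+\Delta\sum_eL_eV_{q\cdot e}(\tau_i)+(1+\Lambda\Delta)\eta_i+C\Delta^2\\&\le V_q(\tau_{i+1})+\eta_{i+1}.\end{aligned}$$

**IV.** There are $T/\Delta$ time steps, so

$$\eta_N\le(1+\Lambda\Delta)^{T/\Delta}(\Delta+2CT\Delta)\le M(1+4\Lambda^2MT)\Delta=K\Delta.$$

Together with III, this proves Lemma 1. ∎
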